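\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}

\title{Uniform Consistency in Mixed Regression\\ with Unequal Error Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
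\maketitle

\begin{abstract}
We study mixtures of nonparametric regressions in which every component has its own unknown error density, a Gaussian convolution. Aragam and Yang proved uniform consistency for a common error density, with the Gaussian scale and a point of separation known, and left unequal densities open. We remove these three restrictions and their Fourier condition, and we estimate the regression functions in the supremum norm. The curves may cross, run parallel, or coincide on open sets. For arbitrary curves with a point of separation, uniform consistency is possible exactly when the weights have distinct subset sums. In that case the curves can be estimated up to additive constants at a polynomial rate, while for a common scale the minimax rate for the curves themselves is $n^{-\Theta(1/\log\log n)}$. The main tool is a modulus of continuity for mixtures of translates of different kernels.
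\end{abstract}

\tableofcontents

\section{Introduction}

Mixed regression describes a population made up of several unobserved groups, each with its own relation between a covariate and a response. If the groups differ in their regression functions, there is little reason for them to share a noise distribution. This assumption is nonetheless central to the available uniform theory. A common noise can be deconvolved, which leaves a measure with finitely many atoms at each value of the covariate. With unequal noises there is nothing common to deconvolve, and the conditional law at $x$ need not determine the regression values at $x$, even if all other parameters are known.

We observe $n$ independent copies of $(X,Y)\in\X\times\R$, where $\X=[0,1]^d$ and
\begin{equation}\label{eq:model}
p(y\,|\,x)=\sum_{k=1}^K\lambda_kf_k(y-m_k(x)),\qquad f_k=\varphi_{\sigma_k}*G_k .
\end{equation}
Here $\varphi_\sigma$ is the $N(0,\sigma^2)$ density, $G_k$ is a compactly supported probability measure with mean zero, and the weights $\lambda_k$ are positive with sum one. The number $K\ge2$ is known. The parameter $\vt=(\lambda_k,\sigma_k,G_k,m_k)_{k\le K}$ and the design density are unknown.

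The main theorem of \citet[Theorem 4.1]{AY} gives uniformly consistent estimators when $d=1$ and $f_1=\dots=f_K$, with the curves estimated in $L^1$. It requires the scale $\sigma$ and a point $x_0$ at which the components are separated to be known. It also requires a lower bound on the Fourier transform of the common $G_k$, and uniform control of the set where two curves are close. Their Remark 6.4 leaves unequal $f_k$ open for lack of a modulus of continuity, and their Section 6.2 raises the question of an unknown $x_0$. We obtain uniform consistency with both extensions at once.

\paragraph*{Contributions}
\begin{enumerate}
\item \emph{Uniform consistency} (Theorem \ref{thm:main}): We estimate the weights, the error densities in $L^1$ and the curves in $L^\infty$, uniformly over classes of models \eqref{eq:model} with unknown scales and an unknown point of separation. These include every class covered by the theorem of Aragam and Yang.
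\item \emph{Rates} (Theorem \ref{thm:rates}): Under a condition that holds for generic weights, the increments of the curves are estimated at a polynomial rate. The whole parameter is estimated at the rate $n^{-c/\log\log n}$ when the scale is common, and at a polynomial rate when the error density is common.
\item \emph{Impossibility} (Section \ref{sec:neg}): Distinct weights, which suffice in the earlier theorem, no longer suffice when $K\ge3$. The exact condition on the weights is that their subset sums be distinct. Moreover, the rate $n^{-c/\log\log n}$ is optimal up to the value of $c$.
\item \emph{A modulus of continuity} (Sections \ref{sec:mod} and \ref{sec:gen}): We prove an inverse bound for translates of arbitrary unequal kernels. It also applies to errors that are not Gaussian convolutions.
\end{enumerate}

\paragraph*{Overview}
The estimator has two steps. First estimate the conditional moments of $Y$, and then choose the member of the class that fits them best at all $x$ simultaneously. To analyze it we compare two models with nearly equal conditional moments. Their weights and errors nearly agree, and so do their curves at one point of separation. At any other point we show only that $m_k(x)-\wt m_k(x)$ lies in a union of boundedly many short intervals, which does not depend on $x$. Since $m_k-\wt m_k$ is continuous, it cannot pass from one interval to another.

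Section \ref{sec:review} reviews the literature, and Section \ref{sec:model} gives the assumptions and an identifiability theorem. The main results are in Section \ref{sec:main}, the inverse bound in Section \ref{sec:mod}, and an extension in Section \ref{sec:gen}. The appendices contain the proofs.

\medskip\noindent\textbf{Notation.}
We write $[K]=\{1,\dots,K\}$, $\lambda(A)=\sum_{k\in A}\lambda_k$, $m=(m_1,\dots,m_K)$ and $\osc(g)=\sup g-\inf g$. For a formal power series $F=\sum_lF_lz^l$ and $0\le q\le\infty$, let $|F|_q=\sup_{l\le q}|F_l|$. The Laplace transform of a measure $\mu$ is $\int e^{zy}d\mu(y)$. Tildes mark the quantities attached to a second parameter $\wt\vt$. Positive constants $c,C$ depend only on the class under consideration and may change between lines.

\section{Review of previous work}\label{sec:review}

\paragraph*{Regression with unequal errors}
\citet{HLW} treat Gaussian errors and curves that cross transversally. Identifiability with unspecified unequal errors is known for linear regression functions with distinct slopes \citep{MWXY}. \citet{KL} prove it for nonparametric curves under non-parallelism and conditions on the transforms of the errors, and give a pointwise rate for $K=2$. Another route assumes that ratios of the characteristic functions tend to $0$ or $\infty$, which gives pointwise consistency (\citealp[Section 6.1]{AY}; see also \citealp{OLS}). We assume neither non-parallelism nor such a tail ordering. We know of no earlier uniform consistency theorem for \eqref{eq:model} with unequal nonparametric errors.

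\paragraph*{Mixtures without covariates}
Separated nonparametric mixtures were studied by \citet{ADXR} and \citet[Theorem 5.1]{AY}. \citet{AT} showed that two separated Gaussian convolutions can be learned at the rate $n^{-\Theta(1/\log\log n)}$ and no faster. \citet{NLBH} obtain this order for local features of a mixing measure, also with an unknown common variance. The $\log\log n$ in our rates has the same origin, and our estimates at the point of separation and our lower bound follow the ideas of these two papers. Our contribution is the passage from that point to all of $\X$.

\paragraph*{Inverse bounds}
For translates of one known kernel, sharp moduli of continuity are due to \citet{HK} and \citet{WY}. The form of our bound is suggested by the theory of unit equations, in which there are finitely many solutions without vanishing subsums \citep{ESS}. Wronskians are a standard tool in the function field version of that theory \citep{BM}. Wronskians of exponentials, viewed as polynomials in the exponent, also occur in the study of planar webs \citep{MPP,PP}. Our proof is a quantitative version of this device.

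\section{Model assumptions and identifiability}\label{sec:model}

\subsection{Model assumptions}
Fix $M\ge1$, $\xi>0$ and $\beta\in(0,1]$. The design density is any density bounded below by $1/M$ on $\X$, and our upper bounds are uniform in it. Let $I_k(x)$ be the convex hull of $m_k(x)+\supp G_k$, and let $D$ be the largest length of these intervals.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} For all $k$: $\lambda_k\ge1/M$, $\ 1/M\le\sigma_k\le M$, $\ \supp G_k\subset[-M,M]$, $\ \|m_k\|_\infty\le M$, and $|m_k(x)-m_k(x')|\le M|x-x'|^\beta$.
\item\label{H2} There is $x_0=x_0(\vt)\in\X$ with $\min_{j\ne k}\dist(I_j(x_0),I_k(x_0))\ge D+\xi$.
\end{enumerate}
Condition \ref{H2} is the separation condition (D3) of \citet{AY}, imposed at one unspecified point. For a common error it is their (C3).

We also need to measure whether one group of components can imitate another. For $A\subset[K]$ and $\theta\in\R^K$ put $p_A^\theta=\sum_{k\in A}\lambda_kf_k(\cdot-\theta_k)$, and define
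\[
\Gamma_\vt(x)=\min_{A\ne B}\ \min_{\theta\in[-M,M]^K}\Big(\|p_A^{m(x)}-p_B^\theta\|_1+\|p_{A^c}^{m(x)}-p_{B^c}^\theta\|_1\Big),
\]
where $A,B$ range over subsets of $[K]$. Comparing total masses gives
\begin{equation}\label{eq:mass}
\Gamma_\vt(x)\ge2\min_{A\ne B}|\lambda(A)-\lambda(B)| .
\end{equation}
So for weights outside a finite union of hyperplanes, $\Gamma_\vt$ is positive whatever the curves and errors are.

\subsection{Identifiability}
\begin{thm}\label{thm:id}
Let $\vt$ and $\wt\vt$ satisfy \ref{H1} and \ref{H2}, and suppose that $\{x:\Gamma_\vt(x)>0\}$ is dense in $\X$. If $p(\cdot\,|\,x)=\wt p(\cdot\,|\,x)$ for all $x$, then $\vt=\wt\vt$ up to a permutation of the components.
\end{thm}

The curves cannot be identified one point at a time, as the next example shows.

\begin{ex}\label{ex:two}
Let $\lambda=(\frac13,\frac23)$, $\sigma_1=\sigma_2$, $G_1=\delta_0$ and $G_2=\frac12(\delta_{-a}+\delta_a)$. The shifts $\theta=(0,3a)$ and $\theta=(4a,a)$ both give the Gaussian convolution of the uniform law on $\{0,2a,4a\}$. Thus the distance between two mixtures does not control the distance between their shifts. Letting $a\to0$ shows that there is not even a uniform radius of local injectivity.\qed
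\end{ex}

\section{Uniformly consistent estimation with unequal errors}\label{sec:main}

Let $\U$ be a class of parameters satisfying \ref{H1} and \ref{H2}. We consider the following two conditions, of which the second is stronger.
\begin{enumerate}[label=(H\arabic*),start=3]
\item\label{H3} $\inf_{\vt\in\U}\sup_{x\in O}\Gamma_\vt(x)>0$ for every nonempty open set $O\subset\X$.
\item\label{H4} $\inf_{\vt\in\U}\inf_{x\in\X}\Gamma_\vt(x)>0$.
\end{enumerate}
The loss is
\[
\rho(\vt,\wt\vt)=\min_\pi\max_k\Big(|\lambda_k-\wt\lambda_{\pi(k)}|\vee\|f_k-\wt f_{\pi(k)}\|_1\vee\|m_k-\wt m_{\pi(k)}\|_\infty\Big),
\]
where $\pi$ ranges over permutations. When comparing components, we label them so that the identity attains this minimum. Our main result is the following.

\begin{thm}\label{thm:main}
If $\U$ satisfies \ref{H1}--\ref{H3}, there is an estimator $\wh\vt_n$ such that for every $\eps>0$,
\[
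\sup_{\vt\in\U}\ \mathbb P_\vt\big(\rho(\wh\vt_n,\vt)>\eps\big)\xrightarrow{n\to\infty}0 .
\]
\end{thm}

To state the rates, put
\[
\eps_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\qquad r=2K^2-3K+2 .
\]

\begin{thm}\label{thm:rates}
Suppose that $\U$ also satisfies \ref{H4}. For $n\ge n_0(\U)$ and every $\vt\in\U$, the same estimator satisfies the following with probability at least $1-1/n$.
\begin{enumerate}[label=(\alph*)]
\item $\max_k\osc(\wh m_k-m_k)\le C\eps_n^{1/r}$.
\item If each member of $\U$ has $\sigma_1=\dots=\sigma_K$, then $\rho(\wh\vt_n,\vt)\le n^{-c/\log\log n}$.
\item If each member of $\U$ has $f_1=\dots=f_K$, then $\rho(\wh\vt_n,\vt)\le C\eps_n^{1/(r\vee20K)}$.
\end{enumerate}
\end{thm}

\begin{remark}
Every class satisfying (C1)--(C5) of \citet{AY} satisfies \ref{H1}--\ref{H3}, by Lemma \ref{lem:cond} below. So Theorem \ref{thm:main} contains their Theorem 4.1, in which ordering the weights fixes the labels. When the subset sums are uniformly distinct, as they always are in their setting for $K=2$, part (c) improves their conclusion to a polynomial rate without (C4) or (C5). The common scale in (b) and (c) is unknown.\qed
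\end{remark}

\subsection{Nonexistence of consistent or faster estimators}\label{sec:neg}
Fix a positive weight vector $\lambda$ and the uniform design. Let $\U_\lambda$ be the class of all parameters with weights $\lambda$ and $\sigma_k\equiv1$ that satisfy \ref{H1} and \ref{H2}, where $\xi=1$ and $M$ is large enough in terms of $\lambda$ and $d$.

\begin{prop}\label{prop:iff}
The class $\U_\lambda$ admits a uniformly consistent estimator if and only if the $2^K$ subset sums of $\lambda$ are distinct. If they are not, $\U_\lambda$ contains two parameters with the same data distribution and $\rho(\vt,\wt\vt)>0$. For $d=1$ these can be chosen so that the curves meet at finitely many points and the Fourier transforms of the $G_k$ have modulus at least $1/3$.
\end{prop}

For example, with $\lambda=(\frac16,\frac13,\frac12)$ the componentwise analogues of (C1)--(C5) can all hold and consistency can still fail. Some new condition such as \ref{H3} is therefore needed. Next, the rate in Theorem \ref{thm:rates}(b) is optimal up to $c$, even for one curve in $L^1$.

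\begin{prop}\label{prop:lower}
There is $C$ such that
\[
\liminf_{n\to\infty}\ \inf_{\wh m}\ \sup_{\vt\in\U_\lambda}\mathbb P_\vt\Big(\|\wh m-\min_km_k\|_{L^1(\X)}\ge n^{-C/\log\log n}\Big)\ge\frac12 .
\]
\end{prop}

\subsection{Construction of estimator}\label{sec:est}

\subsubsection{Estimating the conditional moments}
Define the power series and the pseudometric
\[
\MM_\vt(x)=\sum_{l\ge0}\mathbb E_\vt[Y^l\,|\,X=x]\frac{z^l}{l!},\qquad
\Delta(\vt,\wt\vt)=\sup_x|\MM_\vt(x)-\MM_{\wt\vt}(x)|_\infty .
\]
We use the median of means \citep{NY}. Partition $\X$ into cubes of side $h=1/\lceil(n/\log n)^{1/(2\beta+d)}\rceil$, and form $\lceil16\log n\rceil$ disjoint subsamples of equal and maximal size. For each cube and subsample, average $Y_i^l/l!$ over the observations with $X_i$ in the cube, an empty average being zero. For $x$ in the cube, let the $l$th coefficient of $\wh\MM(x)$ be the median of these averages.

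\begin{prop}\label{prop:mom}
Under \ref{H1} and for $n\ge n_0$, we have $\sup_x|\wh\MM(x)-\MM_\vt(x)|_\infty\le C\eps_n$ with probability at least $1-1/n$.
\end{prop}

\subsubsection{Estimating the parameters}
As in the denoised method of moments \citep{WY}, we project onto the model. Fix a $\Delta$-dense sequence in $\U$, and let $\wh\vt_n$ be its first term that comes within $\eps_n$ of
\[
\inf_{\wt\vt\in\U}\ \sup_x|\wh\MM(x)-\MM_{\wt\vt}(x)|_\infty .
\]
This estimator is measurable and never has to locate $x_0$. On the event of Proposition \ref{prop:mom}, the triangle inequality gives $\Delta(\wh\vt_n,\vt)\le C\eps_n$. Theorems \ref{thm:main} and \ref{thm:rates} therefore follow from the next deterministic statement.

\begin{prop}\label{prop:stab}
Under \ref{H1}--\ref{H3},
\begin{equation}\label{eq:omega}
\sup\{\rho(\vt,\wt\vt):\vt,\wt\vt\in\U,\ \Delta(\vt,\wt\vt)\le\eps\}\xrightarrow{\eps\to0}0 .
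\end{equation}
Under \ref{H4}, there is $\eps_0>0$ such that the following hold for $\vt,\wt\vt\in\U$ with $\Delta(\vt,\wt\vt)\le\eps\le\eps_0$.
\begin{enumerate}[label=(\alph*)]
\item $\max_k\osc(m_k-\wt m_k)\le C\eps^{1/r}$.
\item In the setting of Theorem \ref{thm:rates}(b), $\rho(\vt,\wt\vt)\le\eps^{c/\log\log(1/\eps)}$.
\item In the setting of Theorem \ref{thm:rates}(c), $\rho(\vt,\wt\vt)\le C\eps^{1/(r\vee20K)}$.
\end{enumerate}
\end{prop}

\subsection{Discussion of conditions}
\begin{lemma}\label{lem:cond}
Let $\U$ satisfy \ref{H1} and \ref{H2}.
\begin{enumerate}[label=(\roman*)]
\item If $\inf_\U\min_{A\ne B}|\lambda(A)-\lambda(B)|>0$, then \ref{H4} holds.
\item If $\inf_\U\min_{j\ne k}|\sigma_j-\sigma_k|>0$, then \ref{H4} holds.
\item Suppose that each member of $\U$ has $f_1=\dots=f_K$, that $\inf_\U\min_{j\ne k}|\lambda_j-\lambda_k|>0$, and that $\sup_\U\operatorname{Leb}\{x:\min_{j\ne k}|m_j(x)-m_k(x)|\le a\}\to0$ as $a\to0$. Then \ref{H3} holds.
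\end{enumerate}
\end{lemma}

Parts (i) and (ii) put no restriction on how the curves meet, and (ii) allows equal weights. In the setting of \citet{AY}, conditions (C1)--(C3) give \ref{H1} and \ref{H2} with $d=\beta=1$, after rescaling the interval. Their (C2) and (C5) then give the hypotheses of (iii), and (C4) is not needed.

\section{A modulus of continuity for unequal kernels}\label{sec:mod}

Example \ref{ex:two} shows that nearly equal mixtures can have very different shifts. We now show that a difference of shifts must still be close to one of boundedly many values.

Fix integers $N\ge2$, $q\ge0$ and reals $H\ge1$, $\gamma>0$, and set $L=\binom N2+q$. Let $c_1,\dots,c_N$ be real formal power series with $|c_j|_L\le H$. For $S\subset[N]$ and $v\in\R^N$ put
\[
\Phi_S(v)=\sum_{j\in S}c_j(z)e^{zv_j},\qquad\Phi=\Phi_{[N]} .
\]
In our application $N=2K$, and $\Phi$ is the Laplace transform of a difference of two mixtures. For $\eps\ge0$ define
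\[
E=\big\{v\in[-H,H]^N:\ |\Phi(v)|_L\le\eps,\ \ |\Phi_S(v)|_q\ge\gamma\text{ whenever }1\in S,\ 2\notin S\big\}.
\]

\begin{thm}\label{thm:mod}
Let $r_N=\binom{N-1}2+1$. The set $\{v_1-v_2:v\in E\}$ has at most $C_1$ connected components, each of length at most $C_2\eps^{1/r_N}$. Here $C_1$ depends only on $(N,q)$, and $C_2$ only on $(N,q,H,\gamma)$.
\end{thm}

Note that $r_{2K}=r$. Since $\X$ is connected, we obtain at once:

\begin{cor}\label{cor:path}
Every continuous map $v:\X\to E$ satisfies $\osc(v_1-v_2)\le C_2\eps^{1/r_N}$.
\end{cor}

Here is the idea of the proof. If $v_1-v_2$ covers an interval of length $\delta$, it does so at constant speed along a piecewise algebraic path $v(s)$ in $E$. The velocities $v_j'$ split into two groups separated by a gap of order $\delta$. Cramer's rule expresses the subsum over one group through derivatives of $\Phi$, which are $O(\eps)$. The Wronskian in the denominator can be arbitrarily small, because velocities inside a group may nearly agree. However, only its ratio to the Wronskians of the two groups matters. This ratio is large when $|z|$ is a large multiple of $1/\delta$, and counting degrees transfers the bound to $|z|=1$.

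\section{Generalizations}\label{sec:gen}

Theorem \ref{thm:mod} uses only finitely many moments. Consequently, if the weights are known approximately, the increments of the curves can be estimated with no separation and no structure on the errors.

\begin{thm}\label{thm:gen}
Let $\lambda^\circ$ be a weight vector whose subset sums are at least $3\gamma>0$ apart, and let $L=K(2K-1)$. Consider all models in which, given $X$, we have $Y=m_k(X)+Z_k$ with probability $\lambda_k$, where
\begin{itemize}
\item $Z_k$ is independent of $X$ and $\mathbb E|Z_k|^{2L}\le M$;
\item the $m_k$ satisfy the bounds in \ref{H1};
\item $\sum_k|\lambda_k-\lambda_k^\circ|\le\gamma$.
\end{itemize}
There are estimators such that, for $n\ge n_0$ and in each of these models, $\max_k\osc(\wh m_k-m_k)\le C\eps_n^{1/r}$ with probability at least $1-1/n$.
\end{thm}

The errors here may be discrete or heavy-tailed, and any of the curves may be parallel or equal.

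\section{Discussion}

Unequal error densities do not prevent uniform consistency in mixed regression, but they have two costs. Distinct weights must give way to distinct subset sums, and the levels of the curves can no longer be estimated at a polynomial rate, although their increments can.

Several questions remain. We do not claim that the polynomial exponents are optimal, and the constants in Theorem \ref{thm:rates}(b) and Proposition \ref{prop:lower} are not matched. For unequal scales we prove consistency of the whole parameter, but a rate only for the increments. Finally, the estimator optimizes over a known nonconvex class, and we make no claim about its computation.

\appendix
\section{Proofs}

\subsection{A guide to the proofs}
We begin with Theorem \ref{thm:mod}, on which all the positive results rest. The proofs for Sections \ref{sec:model}, \ref{sec:main} and \ref{sec:gen} follow in that order. Appendix \ref{app:tech} contains three independent lemmas, and Appendix \ref{app:mom} proves Proposition \ref{prop:mom}.

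To compare two models, we always take $N=2K$ and
\begin{equation}\label{eq:dict}
c_k=\lambda_k\int e^{zy}f_k(y)\,dy,\qquad c_{K+k}=-\wt\lambda_k\int e^{zy}\wt f_k(y)\,dy,\qquad v(x)=(m(x),\wt m(x)).
\end{equation}
Then $\Phi(v(x))=\MM_\vt(x)-\MM_{\wt\vt}(x)$. The indices $(k,K+k)$ play the role of $(1,2)$. A set $S$ that contains $k$ but not $K+k$ has the form $A\cup(K+B)$ with $A\ne B$.

\subsection{Proofs for Section \ref{sec:mod}}

\subsubsection{Proof of Theorem \ref{thm:mod}}
Constants in this proof depend only on $(N,q,H,\gamma)$. Call an analytic function $g:I\to\mathbb C$ on an open interval \emph{algebraic of degree at most $p$} if $P(s,g(s))\equiv0$ for a nonzero complex polynomial $P$ of total degree at most $p$. By elimination, sums, products, scalar multiples and derivatives of such functions are algebraic of degree bounded in terms of $p$.

We use the following standard facts \citep{BCR,vdD}. Projections of semialgebraic sets are semialgebraic, and the fibers of a semialgebraic set have boundedly many connected components. A semialgebraic surjection has a semialgebraic section. In a semialgebraic family of functions on $[0,1]$, each function is algebraic of bounded degree on the intervals left after deleting boundedly many points.

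\medskip\noindent\textbf{Step 1: an algebraic path.}
Regard $H,\gamma,\eps$ and the coefficients of the $c_j$ up to order $L$ as parameters. Then $E$ is a fiber of a semialgebraic set that depends only on $(N,q)$. This gives $C_1$.

Suppose that $\{v_1-v_2:v\in E\}$ contains $[\alpha,\alpha+\delta]$, where $0<\delta\le4H$. We must show that $\delta^{r_N}\le C\eps$. Take a section, with $\alpha$ and $\delta$ as further parameters. This gives an open interval $I\subset[0,1]$ of length at least $c$ and a map $v:I\to E$, with algebraic coordinates of bounded degree, such that $v_1(s)-v_2(s)=\alpha+\delta s$. Write $\partial=d/ds$ and $a_j=\partial v_j$, so that $a_1-a_2=\delta$.

\medskip\noindent\textbf{Step 2: Wronskians.}
Call $i$ and $j$ equivalent if $a_i\equiv a_j$ on $I$. Let $\N\ni1,2$ be a set of representatives, and put $\nu=|\N|$ and $\kappa=\binom\nu2$. Define polynomials in $z$ by
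\[
B_{0j}=1,\qquad B_{i+1,j}=\partial B_{ij}+za_jB_{ij},
\]
so that $\partial^ie^{zv_j}=B_{ij}e^{zv_j}$. The polynomial $B_{ij}$ has degree at most $i$, its $z^i$ coefficient is $a_j^i$, and it is divisible by $z$ if $i\ge1$. For $J\subset\N$ let
\[
w_J(s,z)=\det(B_{ij})_{0\le i<|J|,\ j\in J},\qquad w_\emptyset=1 .
\]
The Wronskian of $(e^{zv_j})_{j\in J}$ is $W_J=w_J\prod_{j\in J}e^{zv_j}$. For $J\ne\emptyset$, the polynomial $w_J$ is divisible by $z^{|J|-1}$ and has degree $\binom{|J|}2$. Indeed, its top coefficient is the Vandermonde determinant of $(a_j)_{j\in J}$, which is not identically zero. In particular, $w_J(\cdot,z)\equiv0$ for only finitely many $z$.

For a radius $R\ge1$, define the \emph{test points} to be the vertices of two regular $(\kappa+1)$-gons, one on $|z|=1$ and one on $|z|=R$. Rotate them so that $w_J(\cdot,z)\not\equiv0$ for every $J$ and every test point $z$. Consider the following functions of $s$:
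\begin{itemize}
\item the coordinates $v_j$;
\item the coefficients of $\Phi(v(s))$ up to order $L$;
\item the $w_J(\cdot,z)$, for $J\subset\N$ and test points $z$.
\end{itemize}
Their number and their degrees are bounded independently of $R$. By Lemma \ref{lem:alg}, there is $s_*\in I$ at which each of them satisfies
\begin{equation}\label{eq:logder}
|\partial^ig(s_*)|\le C_0|g(s_*)|,\qquad i\le N+1,
\end{equation}
and at which none of these $w_J(\cdot,z)$ vanishes. Since $C_0$ does not depend on $R$, we may take
\[
R=\max\{1,\ N(2C_0+1)/\delta\}\le C/\delta .
\]
From now on, all functions and their derivatives are evaluated at $s_*$.

Between $a_2$ and $a_1$ there is an open interval of length at least $\delta/N$ that contains no $a_j$. Let $S\ni1$ and $T\ni2$ be the sets of $j\in\N$ with $a_j$ above and below this interval. Put $w=w_\N$ and $u=w_Sw_T$, with the columns in $S$ listed first. Let $\|\cdot\|$ be the Euclidean norm of the coefficients of a polynomial. If $P=\sum_lP_lz^l$ has degree at most $\kappa$, the mean of $|P|^2$ over the polygon on $|z|=t$ equals $\sum_l|P_l|^2t^{2l}$.

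\medskip\noindent\textbf{Step 3: the large circle.}
For distinct $i,j\notin J$, Jacobi's identity states that $W_JW_{J\cup\{i,j\}}$ is, up to sign, the Wronskian of $W_{J\cup i}$ and $W_{J\cup j}$. Hence, at a test point,
\[
\pm\frac{w_J\,w_{J\cup\{i,j\}}}{w_{J\cup i}\,w_{J\cup j}}=z(a_j-a_i)+\frac{\partial w_{J\cup j}}{w_{J\cup j}}-\frac{\partial w_{J\cup i}}{w_{J\cup i}} .
\]
If $i\in S$, $j\in T$ and $|z|=R$, the right side has modulus at least $R\delta/N-2C_0\ge1$. Multiply these identities over all $(i,j)\in S\times T$, taking for $J$ the elements of $S$ before $i$ together with the elements of $T$ before $j$. The product telescopes to $\pm w/u$. So $|u|\le|w|$ on the polygon of radius $R$.

Since $z^{\nu-2}$ divides $u$, taking mean squares gives $R^{\nu-2}\|u\|\le R^\kappa\|w\|$. As $\kappa-\nu+2=\binom{\nu-1}2+1\le r_N$, we obtain
\begin{equation}\label{eq:big}
\|u\|\le R^{r_N}\|w\| .
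\end{equation}

\noindent\textbf{Step 4: the unit circle.}
Let $\mathbf B=(B_{ij})_{0\le i<\nu,\ j\in\N}$ and define
\[
(b_0,\dots,b_{\nu-1})=\mathbf 1_S^\top\adj\mathbf B .
\]
The $b_i$ are polynomials of degree at most $\kappa$. We claim that $\|b_i\|\le C\|u\|$.

Fix a test point with $|z|=1$. Let $\mathbf B_S$ and $\mathbf B_T$ be the invertible matrices defining $w_S$ and $w_T$, and write $\mathbf B=\mathbf A\operatorname{diag}(\mathbf B_S,\mathbf B_T)$. Then $\det\mathbf A=w/u$. The first row of the block diagonal factor is $\mathbf 1_S^\top$, so
\[
(b_0,\dots,b_{\nu-1})=w\,\mathbf 1_S^\top\mathbf B^{-1}=w\,e_1^\top\mathbf A^{-1}=u\,e_1^\top\adj\mathbf A .
\]
It therefore suffices to bound the entries of $\mathbf A$.

The first $|S|$ columns of $\mathbf A$ express $\partial^iy$, $i<\nu$, in terms of $y,\dots,\partial^{|S|-1}y$, for $y$ in the span of $(e^{zv_j})_{j\in S}$. Enumerate $S=\{j_1,j_2,\dots\}$ and put $S_l=\{j_1,\dots,j_l\}$. By the Frobenius factorization, near $s_*$ this span is the kernel of
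\[
(\partial-\alpha_{|S|})\cdots(\partial-\alpha_1),\qquad
\alpha_l=\partial\log\frac{W_{S_l}}{W_{S_{l-1}}}=za_{j_l}+\frac{\partial w_{S_l}}{w_{S_l}}-\frac{\partial w_{S_{l-1}}}{w_{S_{l-1}}} .
\]
Differentiating this monic equation repeatedly shows that the entries in question are universal polynomials in the $\alpha_l$ and their derivatives of order at most $N$. These are bounded, by \eqref{eq:logder} and $|v_j|\le H$. The same argument applies to $T$. Thus $|b_i|\le C|u|$ on the polygon of radius one, and the claim follows by taking mean squares.

\medskip\noindent\textbf{Step 5: conclusion.}
For $j\in\N$, let $\Psi_j(s)$ be the sum of $c_ie^{zv_i(s)}$ over the class of $j$. Let $\bar S\subset[N]$ be the union of the classes represented in $S$. It contains $1$ but not $2$. As formal power series, $\partial\Psi_j=za_j\Psi_j$, and so $\partial^i\Phi=\sum_jB_{ij}\Psi_j$. Multiplying by $\mathbf 1_S^\top\adj\mathbf B$ gives
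\[
w\,\Phi_{\bar S}=\sum_{i<\nu}b_i\,\partial^i\Phi .
\]
By \eqref{eq:logder}, $|\partial^i\Phi|_L\le C_0\eps$. With Step 4 and \eqref{eq:big}, this yields
\[
|w\Phi_{\bar S}|_L\le CR^{r_N}\eps\|w\| .
\]

On the other hand, $|\Phi_{\bar S}|_q\ge\gamma$ and $|\Phi_{\bar S}|_L\le C$. Consider the pairs consisting of a polynomial $P$ with $\deg P\le\binom N2$ and $\|P\|=1$, and a series $F$ modulo $z^{L+1}$ with $|F|_q\ge\gamma$ and $|F|_L\le C$. They form a compact set. On this set $|PF|_L>0$, because $PF$ vanishes at $0$ to order at most $\binom N2+q=L$. Hence $|w\Phi_{\bar S}|_L\ge c\|w\|$.

Since $w\ne0$, we conclude that $c\le CR^{r_N}\eps\le C\delta^{-r_N}\eps$.\qed

\subsection{Proofs for Section \ref{sec:model}}

\subsubsection{Proof of Theorem \ref{thm:id}}
We first match the components at one point, comparing diameters as in \citet[Theorem 6.6]{AY}. This step does not use $\Gamma$, so for it we may assume $\wt D\le D$. Let $x_0$ be a point of separation of $\vt$, and put $\nu_k=\lambda_kG_k*\delta_{m_k(x_0)}$. Define $\wt\nu_k$ likewise, at the same point. Grouping components by scale, Lemma \ref{lem:scale} gives
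\[
\sum_k\nu_k\otimes\delta_{\sigma_k}=\sum_k\wt\nu_k\otimes\delta_{\wt\sigma_k}.
\]
Each $\supp\wt\nu_k$ lies in $\bigcup_jI_j(x_0)$ and has diameter at most $D$, so it lies in a single $I_j(x_0)$. Each of these $K$ intervals has positive mass, so each contains exactly one such support. Relabel accordingly and restrict the identity to $I_k(x_0)\times\R$. We get $\nu_k=\wt\nu_k$ and $\sigma_k=\wt\sigma_k$. Masses and means then give $\lambda_k=\wt\lambda_k$, $m_k(x_0)=\wt m_k(x_0)$ and $G_k=\wt G_k$.

Now fix $k$ and use \eqref{eq:dict}, so that $\Phi(v(x))=0$ for all $x$. The coefficients of $\Phi_S(v)$ are polynomials in $v$. By Hilbert's basis theorem, used as in \citet{BS}, there is $q$ such that for all $S$ and $v$, $\Phi_S(v)\ne0$ implies $|\Phi_S(v)|_q>0$.

Let $\Gamma_\vt(x)>0$ and $S=A\cup(K+B)$ with $A\ne B$. Then $\Phi_S(v(x))$ is the Laplace transform of $p_A^{m(x)}-p_B^{\wt m(x)}$. If it vanished, the complementary difference would vanish too, contradicting $\Gamma_\vt(x)>0$. Hence $v(x)\in E$ for $\eps=0$ and some $\gamma>0$.

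By Theorem \ref{thm:mod}, each $\gamma$ allows at most $C_1$ values of $v_k-v_{K+k}$. These sets of values increase as $\gamma\downarrow0$, and $C_1$ does not depend on $\gamma$. So $m_k-\wt m_k$ takes at most $C_1$ values on a dense subset of $\X$. Being continuous on a connected set, it is constant, and it vanishes at $x_0$.\qed

\subsection{Proofs for Section \ref{sec:main}}

Give the $G_k$ the weak topology and the $m_k$ the uniform topology. By the theorems of Prokhorov and Arzel\`a--Ascoli, the parameters satisfying \ref{H1} form a compact metrizable space. Along a convergent sequence, the $f_k$ converge in $L^1$ and their Laplace transforms converge locally uniformly. Also $\|f_k'\|_1\le M$. Hence $\rho$, $\Delta$ and $(\vt,x)\mapsto\Gamma_\vt(x)$ are continuous, where for $\Delta$ we use Cauchy's estimate on $|z|=1$. In particular, \ref{H3} and \ref{H4} pass to the closure $\overline\U$.

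Condition \ref{H2} also passes to $\overline\U$. Along a subsequence, the points $x_0$ and the intervals $I_k(x_0)$ converge. The limit intervals satisfy the inequality in \ref{H2}, and they contain the intervals of the limit parameter at the limit point. Shrinking the intervals preserves the inequality.

\subsubsection{Proof of Proposition \ref{prop:stab}}
If \eqref{eq:omega} failed, compactness would give $\vt,\wt\vt\in\overline\U$ with $\Delta=0$ and $\rho>0$. Their conditional Laplace transforms agree, hence so do their conditional densities. This contradicts Theorem \ref{thm:id}.

Now assume \ref{H4}. By \eqref{eq:omega}, we can make $\rho=\rho(\vt,\wt\vt)$ as small as we wish by choosing $\eps_0$.

\medskip\noindent\textbf{Part (a).}
For $A\ne B$, let $F_{A,B}$ be the Laplace transform of $p_A^{m(x)}-p_B^{m(x)}$. Taking $\theta=m(x)$ in the definition of $\Gamma$ shows that $F_{A,B}\ne0$ for all $(\vt,x)\in\overline\U\times\X$. The open sets $\{\min_{A\ne B}|F_{A,B}|_q>2/q\}$ increase with $q$ and cover this compact space. So one of them is the whole space. Fix that $q$ and put $\gamma=1/q$.

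For each $k$ and $x$,
\[
\|\lambda_kf_k(\cdot-m_k(x))-\wt\lambda_k\wt f_k(\cdot-\wt m_k(x))\|_1\le(2+M)\rho .
\]
By Cauchy--Schwarz, the moments of this difference up to order $q$ are at most $C\sqrt\rho$ in modulus. With the notation \eqref{eq:dict} and $S=A\cup(K+B)$, it follows that
\[
|\Phi_S(v(x))|_q\ge2\gamma-C\sqrt\rho\ge\gamma .
\]
Also $|\Phi(v(x))|_L\le\eps$, and \ref{H1} provides a uniform $H$. Corollary \ref{cor:path} proves (a).

\medskip\noindent\textbf{Part (b).}
By symmetry assume $\wt D\le D$. Let $x_0$ be a point of separation of $\vt$, and put
\[
\theta=m(x_0),\qquad\wt\theta=\wt m(x_0),\qquad\sigma_*=\sigma\wedge\wt\sigma,\qquad s^2=|\sigma^2-\wt\sigma^2| .
\]
Let $\mu_k=\lambda_kG_k*N(\theta_k,\sigma^2-\sigma_*^2)$ and $\mu=\sum_k\mu_k$, and define $\wt\mu_k$ and $\wt\mu$ likewise. Then $\varphi_{\sigma_*}*\mu_k=\lambda_kf_k(\cdot-\theta_k)$. The Laplace transform of $\mu-\wt\mu$ is $e^{-\sigma_*^2z^2/2}(\MM_\vt(x_0)-\MM_{\wt\vt}(x_0))$. So the moments $\alpha_l=\int y^l\,d(\mu-\wt\mu)$ satisfy $|\alpha_l|\le C\,l!\,\eps$.

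Let $\Lambda$ be the largest even integer with $\Lambda^\Lambda\le\eps^{-1/2}$, so that $\Lambda\log\Lambda\sim\frac12\log(1/\eps)$. As in \citet{NLBH}, an even moment bounds $s$. One of $\mu,\wt\mu$ is supported in $[-2M,2M]$, and the other is such a measure convolved with $N(0,s^2)$. Thus
\[
s^\Lambda(\Lambda-1)!!\le(2M)^\Lambda+C\sqrt\eps,\qquad\text{and so}\qquad s^2\le C/\Lambda .
\]
For $l>\Lambda$, the $l$th absolute moments of $\mu$ and $\wt\mu$ are therefore at most $(2M+s\sqrt l)^l\le(C_3\sqrt{l/\Lambda})^l$, for some $C_3\ge1$. Put $\tau_0=2C_3\sqrt{e/\Lambda}$, which is less than $\sigma_*$ for small $\eps$. Apply Lemma \ref{lem:herm}, split the series at $\Lambda$, and use $l!\ge(l/e)^l$ in the tail. For $\tau\ge\tau_0$ we obtain
\begin{equation}\label{eq:smooth}
\|\varphi_\tau*(\mu-\wt\mu)\|_1\le C\Lambda\sqrt\eps+2\Big(\frac{\tau_0}{2\tau}\Big)^\Lambda .
\end{equation}

Let $h_k=\varphi_{\tau_0}*\mu_k$ and $h=\sum_kh_k$, and similarly with tildes. By \eqref{eq:smooth}, $\|h-\wt h\|_1\le C2^{-\Lambda}$. Let $U_j$ be the $\xi/4$-neighborhood of $I_j(x_0)$. These sets are disjoint. We may assume $\rho\le\xi/2$. The interval $\wt I_k(x_0)$ contains $\wt\theta_k$ and has length at most $D$, while $\theta_k\in I_k(x_0)$. So both $I_k(x_0)$ and $\wt I_k(x_0)$ are at distance at least $\xi/4$ from $U_j$ when $j\ne k$.

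The densities $h_k$ and $\wt h_k$ are measures on these intervals convolved with Gaussians of variance at most $C/\Lambda$. Hence both give mass at most $Ce^{-c\Lambda}$ to each $U_j$ with $j\ne k$. For the same reason, $h$ gives mass at most $Ce^{-c\Lambda}$ to $(\bigcup_jU_j)^c$. By the bound on $\|h-\wt h\|_1$, so does $\wt h$, and $\wt h\ge\wt h_k\ge0$. Thus $h_k$ and $\wt h_k$ both have mass at most $Ce^{-c\Lambda}$ outside $U_k$. On $U_k$ we use
\[
h_k-\wt h_k=(h-\wt h)-\sum_{j\ne k}(h_j-\wt h_j).
\]
Altogether $\|h_k-\wt h_k\|_1\le Ce^{-c\Lambda}$. Convolving with $N(0,\sigma_*^2-\tau_0^2)$ gives
\[
\|\lambda_kf_k(\cdot-\theta_k)-\wt\lambda_k\wt f_k(\cdot-\wt\theta_k)\|_1\le Ce^{-c\Lambda}.
\]

Bounds of the same form follow successively for $|\lambda_k-\wt\lambda_k|$ by integration, for $\|f_k(\cdot-\theta_k)-\wt f_k(\cdot-\wt\theta_k)\|_1$ because $\lambda_k\ge1/M$, for $|\theta_k-\wt\theta_k|$ by Cauchy--Schwarz, and for $\|f_k-\wt f_k\|_1$ because $\|f_k'\|_1\le M$. Finally, part (a) gives $\|m_k-\wt m_k\|_\infty\le|\theta_k-\wt\theta_k|+C\eps^{1/r}$. Since $\Lambda\asymp\log(1/\eps)/\log\log(1/\eps)$, this proves (b).

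\medskip\noindent\textbf{Part (c).}
By Lemma \ref{lem:scale}, the components of each model share one $\sigma$ and one $G$, so we keep the notation of (b). Write $\MM_\vt(x_0)=FV$, where $F$ is the Laplace transform of $f$ and $V=\sum_k\lambda_ke^{\theta_kz}$. We exploit the zeros of $V$, as \citet{GR} do in another translation model. We claim that
\begin{equation}\label{eq:eta}
\eta:=\max_k\big(|\lambda_k-\wt\lambda_k|\vee|\theta_k-\wt\theta_k|\big)\le C\sqrt\eps .
\end{equation}
The $l$th coefficient of $FV-\wt F\wt V$ is bounded by $\eps$, and by $C_tt^{-l}$ for every $t>0$. Taking the geometric mean shows that $FV-\wt F\wt V=O(\sqrt\eps)$ on every fixed disc.

If \eqref{eq:eta} fails, there is a sequence of pairs with $\eps\to0$ and $\sqrt\eps/\eta\to0$, and $\eta\to0$ by \eqref{eq:omega}. Pass to a subsequence along which $\vt$, $x_0$ and $(\lambda-\wt\lambda,\theta-\wt\theta)/\eta$ converge, and mark limits by a star. Locally uniformly,
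\[
\frac{V-\wt V}\eta\to\dot V=\sum_k\lambda_k^*(a_k+b_kz)e^{\theta_k^*z},\qquad(a,b)\ne0,
\]
and hence
\[
\frac{\wt F-F}\eta\,\wt V=\frac{\wt F\wt V-FV}\eta+F\,\frac{V-\wt V}\eta\to F^*\dot V .
\]
So $(\wt F-F)/\eta$ converges uniformly on every circle that avoids the zeros of $V^*$. By the maximum principle it converges on every disc. Thus $F^*\dot V/V^*$ is entire. It vanishes to order at least two at $0$, since $f$ and $\wt f$ have mass one and mean zero.

Let $\mathsf G$ be the Laplace transform of $G^*$, and let $I$ be the convex hull of its support. Then $Q=\mathsf G\dot V/V^*$ is entire and vanishes to order at least two at $0$. It has finite order, being an entire quotient of functions of finite order. For large $|\operatorname{Re}z|$, one term dominates $V^*$, and so $|\dot V/V^*|\le C(1+|z|)$. The Phragm\'en--Lindel\"of principle in the remaining strip then gives
\[
|Q(z)|\le C(1+|z|)\max_{y\in I}e^{y\operatorname{Re}z}\qquad\text{for all }z.
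\]
By the Paley--Wiener--Schwartz theorem \citep[Theorem 7.3.1]{Hor}, an entire function with this bound is the Laplace transform of a distribution supported in $I$. Now
\[
\sum_k\lambda_k^*e^{\theta_k^*z}\big(Q-(a_k+b_kz)\mathsf G\big)=QV^*-\mathsf G\dot V=0 .
\]
The terms of this sum are transforms of distributions supported in the intervals $\theta_k^*+I$, which are disjoint by \ref{H2}. So $Q=(a_k+b_kz)\mathsf G$ for every $k$. As $\mathsf G(0)=1$, the double zero forces $a=b=0$. This contradiction proves \eqref{eq:eta}. Together with (a), it gives the required bounds for the weights and the curves.

It remains to bound $f-\wt f$. For real $t$, let $g(t)=F(it)-\wt F(it)$ and $\psi(t)=V(it)$. Taking $\tau=\sigma_*$ in \eqref{eq:smooth} gives $\|p(\cdot\,|\,x_0)-\wt p(\cdot\,|\,x_0)\|_1\le\eps^{1/5}$ for small $\eps$. With \eqref{eq:eta}, this yields $|g\psi|\le C\eps^{1/5}$ on $|t|\le\eps^{-1/4}$.

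The $\theta_k$ are $\xi$-separated, so inverting a Vandermonde matrix gives $\max_{j<K}|\psi^{(j)}(t)|\ge c$ for all $t$. Also $|\psi^{(K)}|\le C$. By Taylor's theorem, every interval of small length $u$ contains a point at which $|\psi|\ge cu^{K-1}$. Since $g$ is uniformly Lipschitz, we get $|g(t)|\le Cu+C\eps^{1/5}u^{1-K}$ for $|t|\le\eps^{-1/4}$. Moreover $|g(t)|\le2e^{-t^2/(2M^2)}$ for all $t$. The choice $u=\eps^{1/(5K)}$ therefore gives $\|g\|_\infty\le C\eps^{1/(5K)}$. Both $g$ and $f-\wt f$ have uniform Gaussian decay, so by Fourier inversion
\[
\|f-\wt f\|_1\le C\|f-\wt f\|_\infty^{1/2}\le C\|g\|_1^{1/2}\le C\|g\|_\infty^{1/4}\le C\eps^{1/(20K)} .
\]
This proves (c).\qed

\subsubsection{Proof of Proposition \ref{prop:iff}}
If the subset sums are distinct, apply \eqref{eq:mass} and Theorem \ref{thm:main}. Otherwise there are disjoint nonempty sets $A,B$ with $\lambda(A)=\lambda(B)$. Choose $a_k\in(0,\frac13)$, distinct within $A$ and within $B$, whose $\lambda$-weighted average over each of these two sets is $\frac14$. Put $a_k=\frac14$ for the other $k$. Let $G_k$ be the centered Bernoulli$(a_k)$ law. Its Fourier transform has modulus at least $1-2a_k\ge\frac13$. Writing $t$ for the first coordinate of $x$, define
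\[
m_k(x)=a_k+\begin{cases}5k(1-2t)_+^3+g(t),&k\in A,\\ 5k(1-2t)_+^3-g(t),&k\in B,\\ 5k,&\text{otherwise}.\end{cases}
\]
Take $g(t)=(t-\frac34)^3$ in the first model and $g(t)=-|t-\frac34|^3$ in the second. Both models satisfy \ref{H2} at $t=0$, and they coincide for $t\le\frac34$. For $t>\frac34$, the components in $A\cup B$ contribute
\[
\lambda(A)\ \varphi_1*\operatorname{Bernoulli}(\tfrac14)*(\delta_{g(t)}+\delta_{-g(t)})
\]
to the conditional density, and this does not depend on the sign of $g$. So the data distributions agree. Only the identity permutation matches the curves at $t=0$, and it fails at $t=1$, so $\rho>0$. On each of $[0,\frac12]$, $[\frac12,\frac34]$ and $[\frac34,1]$, the difference of any two curves in one model is a nonzero polynomial in $t$. It therefore has finitely many zeros.\qed

\subsubsection{Proof of Proposition \ref{prop:lower}}
We use constant curves and extrapolate from one support to another, following the idea of \citet{AT} and \citet{NLBH}. Let $\Lambda=\lceil4\log n/\log\log n\rceil$ and $y_i=3+i/\Lambda$ for $0\le i\le\Lambda$. Lagrange interpolation gives numbers $b_i$ with $P(1)-P(0)=\sum_ib_iP(y_i)$ for all polynomials $P$ of degree at most $\Lambda$. They satisfy
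\[
\sum_ib_i=0,\qquad\sum_i|b_i|\le2\sum_i\frac{(4\Lambda)^\Lambda}{i!\,(\Lambda-i)!}\le2(8e)^\Lambda .
\]
Let $\nu_1$ be uniform on $\{0,1\}$, let $\nu_2$ be uniform on the $y_i$, and let $\nu_k=\wt\nu_k=\delta_{3k}$ for $k\ge3$. With $\eta=e^{-4\Lambda}$, put
\[
\wt\nu_1=\nu_1+\frac\eta{\lambda_1}(\delta_1-\delta_0),\qquad\wt\nu_2=\nu_2-\frac\eta{\lambda_2}\sum_ib_i\delta_{y_i}.
\]
Since $8e<e^4$, these are probability measures for large $n$. Let $m_k$ be the mean of $\nu_k$ and $G_k$ its centered version, and similarly with tildes. Both parameters lie in $\U_\lambda$, and their lowest curves differ by the constant $\eta/\lambda_1\ge\eta$.

The moments of $\sum_k\lambda_k(\nu_k-\wt\nu_k)$ vanish up to order $\Lambda$, and the $l$th is at most $4^l$ in modulus. By Lemma \ref{lem:herm}, the $L^1$ distance between the two conditional densities is at most
\[
\sum_{l>\Lambda}\frac{4^l}{\sqrt{l!}}\le\Lambda^{-\Lambda/3}=o(1/n).
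\]
So the total variation distance between the laws of the two samples tends to zero. Le Cam's two-point bound at radius $\eta/2$ completes the proof.\qed

\subsubsection{Proof of Lemma \ref{lem:cond}}
Part (i) follows from \eqref{eq:mass}. In (ii), the scales are distinct throughout $\overline\U$, so by Lemma \ref{lem:scale} the equality $p_A^{m(x)}=p_B^\theta$ forces $A=B$. Thus the continuous function $\Gamma$ is positive on the compact set $\overline\U\times\X$.

For (iii), suppose that \ref{H3} fails for $O$. Then some sequence $\vt^{(i)}\in\U$ converges to a parameter $\vt$ with $\Gamma_\vt=0$ on $O$. This limit has a common error density and distinct weights. Wherever two of its curves meet, the corresponding curves of $\vt^{(i)}$ are within $2\max_k\|m_k^{(i)}-m_k\|_\infty\to0$ of each other. So the set of such points is null, and there is $x\in O$ at which the $m_k(x)$ are distinct.

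Take $A\ne B$ and $\theta$ attaining $\Gamma_\vt(x)=0$. Dividing Laplace transforms by that of the common error gives
\[
\sum_{k\in A}\lambda_k\delta_{m_k(x)}=\sum_{k\in B}\lambda_k\delta_{\theta_k},
\]
and the same identity holds for the complements. The sum of the two identities is a measure with $K$ distinct atoms of distinct masses, so $\theta=m(x)$. Then $A=B$, a contradiction.\qed

\subsection{Proofs for Section \ref{sec:gen}}

\subsubsection{Proof of Theorem \ref{thm:gen}}
Use the estimator of Section \ref{sec:est} over the stated class, with all series truncated at order $L$. A dense sequence exists because $C(\X)^{L+1}$ is separable. The bounds \eqref{eq:two} below hold for the truncated series, so Proposition \ref{prop:mom} still applies. On its event, the true and fitted models satisfy $|\Phi(v(x))|_L\le C\eps_n$ for all $x$, where the $c_j$ in \eqref{eq:dict} are now the weighted truncated moment series of the errors. For $A\ne B$, the constant term of $\Phi_{A\cup(K+B)}$ is $\lambda(A)-\wh\lambda(B)$, which has modulus at least $3\gamma-2\gamma=\gamma$. Apply Corollary \ref{cor:path} with $q=0$.\qed

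\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:alg}
For each $p$ there is $C_0$ with the following property. Given at most $p$ algebraic functions of degree at most $p$ on an open interval $I$ of length at least $1/p$, there is $s_*\in I$ such that each of them satisfies $|g^{(i)}(s_*)|\le C_0|g(s_*)|$ for $i\le p$, and $g(s_*)\ne0$ unless $g\equiv0$.
\end{lemma}
\begin{proof}
Constant functions can be ignored. By analyticity, each remaining $g$ satisfies $P(s,g(s))\equiv0$ for an irreducible $P(s,y)$ of degree at most $p$. The leading coefficient and the discriminant of $P$ in $y$, and $P(s,0)$, are nonzero polynomials in $s$ of bounded degree. Choose $s_*\in I$ at distance at least $t=t(p)>0$ from all their complex zeros, for all the functions at once.

Each $g$ then continues from $s_*$ to a holomorphic function without zeros on $|\zeta-s_*|<t$. It takes each value $y_0$ at most $p$ times, because $P(\cdot,y_0)\not\equiv0$. So the image of $h=\log g$ contains no disc of radius greater than $\pi p$. By Bloch's theorem, for $|\zeta-s_*|\le t/2$ this image contains a disc of radius $ct|h'(\zeta)|$, with $c$ absolute. Hence $|h'|\le Cp/t$ and $|g|\le e^{Cp}|g(s_*)|$ on $|\zeta-s_*|\le t/2$. Cauchy's estimates finish the proof.
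\end{proof}

\begin{lemma}\label{lem:scale}
Let $0<s_1<\dots<s_J$, and let $\nu_1,\dots,\nu_J$ be compactly supported finite signed measures. If $\sum_j\varphi_{s_j}*\nu_j=0$, then all $\nu_j$ vanish.
\end{lemma}
\begin{proof}
Fourier transforms give $\nu_1=-\sum_{j>1}\varphi_{(s_j^2-s_1^2)^{1/2}}*\nu_j$. The right side has an analytic density and the left side has compact support, so both vanish. The result follows by induction on $J$.
\end{proof}

The next bound is the usual Hermite comparison; see, for example, \citet{WY}.

\begin{lemma}\label{lem:herm}
Let $\mu$ be a signed measure with moments $\alpha_l$, and suppose that $\sum_l\tau^{-l}(l!)^{-1/2}\int|y|^l\,d|\mu|<\infty$. Then $\|\varphi_\tau*\mu\|_1\le\sum_l|\alpha_l|\tau^{-l}(l!)^{-1/2}$.
\end{lemma}
\begin{proof}
We have $\varphi_\tau(y-a)=\varphi_\tau(y)\sum_lH_l(y/\tau)(a/\tau)^l/l!$, where the Hermite polynomials satisfy $\int|H_l|\varphi_1\le\sqrt{l!}$. The hypothesis allows termwise integration against $d\mu(a)$.
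\end{proof}

\section{Consistency of the moment estimator}\label{app:mom}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
We use only the two bounds
\begin{equation}\label{eq:two}
|\MM_\vt(x)-\MM_\vt(x')|_\infty\le C|x-x'|^\beta,\qquad\sum_l\frac{\mathbb E[Y^{2l}\,|\,X=x]}{(l!)^2}\le C .
\end{equation}
The first follows from Cauchy's estimate on $|z|=1$. The sum in the second is at most $\mathbb E[e^{2|Y|}\,|\,X=x]$.

Fix a cube and a subsample, of size $n'\asymp n/\log n$. The number of its observations in the cube is binomial with mean at least $n'h^d/M\to\infty$. For large $n$, this number is therefore at least $n'h^d/(2M)$ with probability at least $7/8$. Condition on such covariates and apply Markov's inequality to the sum over $l$ of the squared deviations of the averages from their conditional means. By \eqref{eq:two}, with overall probability at least $3/4$, all the averages are within
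\[
C\big(h^\beta+(n'h^d)^{-1/2}\big)\le C\eps_n
\]
of the corresponding coefficients of $\MM_\vt(x)$, for every $x$ in the cube.

By Hoeffding's inequality, this holds for more than half of the subsamples, except with probability at most $e^{-16\log n/8}=n^{-2}$. It then holds for all the medians. For large $n$ there are at most $n$ cubes, and a union bound completes the proof.
\end{proof}

\end{document}
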